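\documentclass[a4paper]{article}
\usepackage[a4paper,left=3cm,bottom=2.5cm,right=3cm,top=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Estimation of the invariant density for diffusion processes whose components are never observed together}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the invariant density $\pi$ of an ergodic diffusion in dimension $d\ge2$ when each component is recorded, with step $\Delta$ and for a total time $T$, in sessions that need not overlap those of any other component. Both coefficients are unknown. The density and the drift have isotropic H\"older regularities $\beta\ge2$ and $\beta-1$. The diffusion matrix is smooth and satisfies a nondegeneracy condition, which excludes constant matrices but holds on an open dense set. We construct an estimator whose pointwise error is $O(v_T+\Delta^{\gamma'\beta})$, for any given $\gamma'<\gamma_d$. Here $v_T$ is the minimax rate for the continuous and simultaneous observation of all the components, and $\gamma_d$ equals $1/4$ for $d=2$, $1/8$ for $d=3,4$, $1/16$ for $5\le d\le 11$, and so on. Thus, if the step is fine enough, the absence of common observation hours costs nothing in the rate. Suppose next that the sessions of different components are separated by gaps, along one trajectory of length of order $T$, and that $\Delta$ is polynomial in $T$. We prove that neither $v_T$ nor $\gamma_d$ can then be improved, even if the diffusion matrix is known.

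\medskip\noindent Non-parametric estimation, stationary measure, asynchronous framework, minimax rate, ergodic diffusion, partial observation.
\end{abstract}

\section{Introduction}

The object of this paper is the invariant density $\pi$ of the diffusion
\begin{equation}\label{eq:model}
X_t=X_0+\int_0^t b(X_s)\,ds+\int_0^t a(X_s)\,dW_s
\end{equation}
in dimension $d\ge2$, where $b$ and $a$ are unknown and $W$ is a $d$-dimensional Brownian motion. We want to estimate $\pi$ at a point $x$ from data in which two components are never seen together. Each component is recorded with step $\Delta$ during $T$ sessions of unit length. The sessions of different components can be placed anywhere, and they may even belong to different trajectories.

The standard example is a family of markets in distant time zones. Burns, Engle and Mezrich \cite{BEM} impute the prices of closed markets from those of open ones through a parametric model. Hayashi and Yoshida \cite{HY} estimate an integrated covariance from interlaced high-frequency data. Amorino and Gloter \cite{AG}, who give the American and Japanese markets as a motivation, raised the question for the invariant density. They apply a kernel estimator to the most recent value of each component and bound the additional bias by $C\sqrt{\Delta'}$, where $\Delta'$ is the largest difference between the ages of these values. Their rates therefore require $\Delta'$ to vanish polynomially. For markets without common hours $\Delta'$ does not tend to zero. The data then contain no draw from $\pi$, even an approximate one, and it is not clear that any polynomial rate is possible.

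The case of simultaneous observation is much better understood. For a continuous record and regularity $\beta$, the minimax pointwise error is of order
\begin{equation}\label{eq:vT}
v_T=T^{-\frac{\beta}{2\beta+d-2}}\quad(d\ge3),\qquad v_T=\Big(\frac{\log T}{T}\Big)^{1/2}\quad(d=2);
\end{equation}
see Dalalyan and Reiss \cite{DR}, Strauch \cite{Str}, and \cite{AGc} for the sharp form. Discrete sampling is studied in \cite{AG,AGm}, and measurement noise in \cite{MS}.

We show that, for a generic diffusion matrix, the rate $v_T$ can be reached without any overlap, and we find how fine the sampling has to be. Define
\begin{equation}\label{eq:gamma}
d_0=1,\qquad d_{j+1}=1+\frac{d_j(d_j+1)}2,\qquad k=\min\{j:d_j\ge d\},\qquad \gamma=\gamma_d=2^{-k-1}.
\end{equation}
The first values are
\[
\begin{array}{c|ccccc}
d&2&3\text{ to }4&5\text{ to }11&12\text{ to }67&68\text{ to }2279\\\hline
\gamma_d&1/4&1/8&1/16&1/32&1/64
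\end{array}
\]
In our class $\Sigma$ the density and the drift have isotropic regularities $\beta\ge2$ and $\beta-1$, and $c=aa^T$ is smooth and nondegenerate in the sense of Assumption A3 below. That assumption holds on an open dense set. For $\gamma'<\gamma<\gamma''$ we prove
\[
C^{-1}\big(v_T^2+\Delta^{2\gamma''\beta}\big)\le\inf_{\tilde\pi}\sup_{\Sigma}\E|\tilde\pi-\pi(x)|^2\le C\big(v_T^2+\Delta^{2\gamma'\beta}\big).
\]
The upper bound holds for every placement of the sessions. The lower bound holds when the constants defining $\Sigma$ are large enough, $\Delta$ is polynomial in $T$, and the sessions of different components are separated by gaps along one trajectory of length $O(T)$.

The mechanism is the following. The quadratic variation of $X^l$ reveals $c_{ll}(X_t)$. The covariations of $X^l$ and $c_{ll}(X)$ reveal further functions of the state, and after $j$ iterations we have $d_j$ of them. So each record generically provides its own coordinate system on the state space, together with the Riemannian metric $c^{-1}$ written in that system. The curvature of this metric does not depend on the coordinates. It tells us which states seen in two different records are the same, and this replaces the missing common clock.

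Several of these ideas have a history. Generic reconstruction of a state from one observable goes back to Takens \cite{Tak} and Aeyels \cite{Aey}; a recent stochastic version by delay coordinates is proposed in \cite{Gar}. The information carried by quadratic variations is used in filtering with known coefficients \cite{JL}. Singer and Coifman \cite{SC} use local covariances as an intrinsic metric. Dsilva et al.\ \cite{Dsi} use that metric to merge different partial observations of a simulated system, which is the closest precedent we know for our matching step. The first two iterations are the spot volatility, the volatility of volatility \cite{Vet} and the leverage \cite{WM}.

Inserting reconstructed states in a kernel estimator does not by itself give the exponent $\gamma\beta$, because the reconstruction error has to be removed from the bias to all orders without knowing the model. For this we combine the lagged products of Zhou \cite{Zho}, Richardson extrapolation (used for invariant densities in \cite{MS}), and Taylor expansion around a pilot value as in \cite{Nem}. For the lower bound we must show that two drifts remain indistinguishable over any polynomial horizon. We use shifts of the hidden path, in the spirit of \cite{Bis,BZ}, inside a cluster expansion of the likelihood.

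Our class is narrower than that of \cite{AG}. It is isotropic, the coefficients are smoother, and constant diffusion matrices are excluded; some such exclusion is necessary, as we show in Section \ref{s:results}. Our estimator uses the constants of the class, and we make no claim about its computational cost.

Section \ref{s:model} contains the assumptions and Section \ref{s:cont} the continuous benchmark. In Section \ref{s:disc} we build the estimator and state the main results. The upper bound is proved in Section \ref{s:upper} and the lower bound in Section \ref{s:lower}. Genericity is proved in the appendix.

\section{Model Assumptions}\label{s:model}

All solutions of \eqref{eq:model} are stationary, except under $\E_y$, which denotes expectation given $X_0=y$. The law depends on $a$ only through $c=aa^T$, so we take $a=c^{1/2}$. We write $L$ for the generator, $P_t$ for the semigroup and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use the usual isotropic H\"older norms; for an integer $\beta$, the derivatives of order $\beta-1$ of a $C^\beta$ function are required to be Lipschitz.

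Fix $\beta\ge2$, an open ball $B$ centred at the origin, and $x\in B$. Let $B^+$ be the closed concentric ball whose radius is larger by one.

\medskip\noindent\textbf{A1}: \textit{The matrix $c$ is smooth, $\|c\|_{C^r}\le L_r$ for every integer $r$, and $c\ge a_{\min}^2\mathrm{Id}$.}

\medskip\noindent\textbf{A2 (Drift condition)}: \textit{$\|b\|_{C^{\beta-1}}\le\mathcal L$, and $\langle y,b(y)\rangle\le-|y|/\mathcal L$ for $|y|\ge\mathcal L$.}

\medskip
Put $\Gamma(f,g)=\nabla f^Tc\,\nabla g$, so that $d\langle f(X),g(X)\rangle_t=\Gamma(f,g)(X_t)\,dt$. Iterated brackets are indexed by binary trees:
\[
\T_0=\{\bullet\},\qquad \T_{j+1}=\{\bullet\}\cup\{[\tau,\tau']:\tau,\tau'\in\T_j\},
\]
where the pairs are unordered. Then $\T_j\subset\T_{j+1}$ and $\#\T_j=d_j$. Fix a smooth nondecreasing function $\vartheta$, constant near $\pm\infty$, such that $\vartheta(y_l)=y_l$ for all $l$ and all $y$ near $B^+$. For $l=1,\dots,d$ set
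\[
f^l_\bullet(y)=\vartheta(y_l),\qquad f^l_{[\tau,\tau']}=\Gamma(f^l_\tau,f^l_{\tau'}),\qquad \Psi^l_j=(f^l_\tau)_{\tau\in\T_j}.
\]
The truncation $\vartheta$ only serves to make these functions bounded. Finally, let $\mathrm{scal}$ and $\mathcal A$ be the scalar curvature and the Laplace--Beltrami operator of the metric $c^{-1}$, and put
\[
I=(\mathrm{scal},\ \mathcal A\,\mathrm{scal},\ \dots,\ \mathcal A^{2d}\,\mathrm{scal}):\R^d\to\R^{2d+1}.
\]

\noindent\textbf{A3 (Nondegeneracy)}: \textit{For some $\eta>0$, all $l$ and all unit vectors $v$:
\begin{enumerate}
\item[(i)] $|\nabla\Psi^l_{2d}(y)v|\ge\eta$ for $y\in B^+$;
\item[(ii)] $|I(y)-I(y')|\ge\eta\,(|y-y'|\wedge1)$ for $y\in B^+$ and $y'\in\R^d$;
\item[(iii)] $|\nabla\Psi^l_k(x)v|\ge\eta$, and $\nabla\Psi^l_{k-1}(x)$ has rank $d_{k-1}$.
\end{enumerate}}

Condition (i) says that the brackets of each component give local coordinates. Condition (ii) says that curvature distinguishes the points of $B^+$. Condition (iii) says that at $x$ the brackets are as independent as their number allows.

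\begin{proposition}\label{p:generic}
Give the uniformly elliptic matrix fields with bounded derivatives of all orders the topology defined by the norms $\|\cdot\|_{C^r}$. For any $B$ and $x\in B$, those that satisfy A3 for some $\eta>0$ form an open dense subset.
\end{proposition}

\begin{definition}
Fix the constants $(L_r)$, $a_{\min}$, $\eta$ and $\mathcal L$. We call $\mathcal C$ the set of $c$ satisfying A1 and A3. We call $\Sigma$ the set of pairs $(c,b)$ such that $c\in\mathcal C$, A2 holds, $\|\pi\|_{C^\beta}\le\mathcal L$ and $\pi(B)\ge2/3$.
\end{definition}

Reversibility is not assumed. Constants $C$ may change from line to line and are uniform over $\Sigma$. We use three standard facts.
\begin{itemize}
\item The transition density has two-sided Gaussian bounds for $t\le1$ \cite[Theorem 1.2]{MPZ}. In particular $p_t\le C(t\wedge1)^{-d/2}$, and $\pi\ge1/C$ on $B^+$.
\item The absolute regularity coefficients of $X$ are at most $Ce^{-t/C}$. This is Harris' theorem \cite{HM}, with the Lyapunov function $\exp(\lambda\sqrt{1+|y|^2})$ for a small $\lambda$.
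\item A sum of $T$ consecutive terms of a bounded, centred, exponentially mixing sequence has $L^p$ norm at most $C_p\sqrt T$ \cite[Section 1.4]{Dou}.
\end{itemize}

\section{Continuous observations}\label{s:cont}

If all the components are observed continuously on $[0,T]$, a kernel estimator has mean squared error $O(v_T^2)$ \cite{AGc}. The next statement shows that this benchmark cannot be beaten by restricting the diffusion matrix. It adapts the lower bound of \cite{AGc} to an arbitrary fixed $c$.

\begin{proposition}\label{p:cont}
Fix $c\in\mathcal C$ and $\kappa>1$, and let $\mathcal L$ be large enough. For large $T$, every estimator based on $(X_t)_{0\le t\le\kappa T}$ satisfies
$\sup_{b:(c,b)\in\Sigma}\E|\tilde\pi-\pi(x)|^2\ge v_T^2/C$.
\end{proposition}

\section{Discrete observations, disjoint sessions}\label{s:disc}

For each $l$ we are given deterministic opening times $s^l_1,\dots,s^l_T$ with $s^l_{i+1}\ge s^l_i+1$. The sessions are the intervals $[s^l_i,s^l_i+1)$. \emph{Record $l$} consists of the values of the $l$-th component of a solution of \eqref{eq:model} at the times $s^l_i+j\Delta$, $0\le j\le\Delta^{-1}-1$.

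Nothing is assumed about the joint law of the $d$ solutions. We regard each observation time as labelled by its record, and $X_t$ and $\F_t$ refer to the corresponding solution.

\subsection{Construction of the estimator}

Fix $\gamma'\in(0,\gamma)$. By subsampling, or by discarding sessions, we may assume that
\begin{equation}\label{eq:poly}
T^{-\kappa}\le\Delta\le T^{-1/\kappa}.
\end{equation}
If the constant $\kappa$ is large enough, this does not change the order of $v_T+\Delta^{\gamma'\beta}$. Set
\[
m=6d+3,\qquad \delta=\min(\gamma-\gamma',2^{-m}),\qquad h=\max(v_T^{1/\beta},\Delta^{\gamma'}),\qquad \rho=\Delta^\epsilon .
\]
Here $\epsilon>0$ is so small that, for small $\Delta$,
\begin{equation}\label{eq:eps}
\epsilon\le2^{-m-2},\qquad \rho^d\ge T^{-1/5},\qquad h\le\rho,\qquad \rho^{-(5d+3)/2}\le\Delta^{-\delta/4}.
\end{equation}
We also fix a large integer $Q$ and then a larger integer $M$; their sizes are specified in the proofs. The index $l$ is omitted when we work within one record.

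\paragraph{Step 1: brackets.}
Choose weights $w_1,\dots,w_M$ with $\sum_rw_rr^q=1_{q=0}$ for $0\le q<M$. For each multiple $N$ of $M$, choose weights $(\varkappa_{N,i})_{0\le i<N}$ with
\[
|\varkappa_{N,i}|\le C/N,\qquad \sum_i\varkappa_{N,i}\,i^q=1_{q=0}\quad(0\le q<M).
\]
These are obtained by averaging, over $0\le i_0<N/M$, the Lagrange extrapolation to $0$ from the nodes $i_0+rN/M$, $0\le r<M$.

Let $u_0=\Delta$, $N_j=M\lceil u_j^{-1/2}\rceil$ and $u_{j+1}=4MN_ju_j$. Then $u_j\asymp\Delta^{2^{-j}}$, and
\begin{equation}\label{eq:uk}
\sqrt{u_k}\le C\Delta^\delta h .
\end{equation}
Put $S_{j,\bullet}(t)=Z_{j,\bullet}(t)=\vartheta(X^l_t)$. For $\tau,\tau'\in\T_j$, taken in a fixed order, define recursively
\begin{align*}
Z_{j,[\tau,\tau']}(t)&=\sum_{r=1}^M\frac{w_r}{ru_j}\big(S_{j,\tau}(t+3ru_j)-S_{j,\tau}(t)\big)\big(S_{j,\tau'}(t+2ru_j)-S_{j,\tau'}(t+ru_j)\big),\\
S_{j+1,[\tau,\tau']}(t)&=\sum_{i=0}^{N_j-1}\varkappa_{N_j,i}\,Z_{j,[\tau,\tau']}(t+4Miu_j).
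\end{align*}
The vector $S_j(t)=(S_{j,\tau}(t))_{\tau\in\T_j}$ estimates $\Psi_j(X_t)$ from the window $[t,t+u_j]$. The window of $Z_j(t)$ is $[t,t+4Mu_j]$. We add a symbol $\emptyset$ with $Z_{j,\emptyset}=f_\emptyset=1$.

Let $u=(Q+6)Mu_k$. We shall use the times
\[
\Ob_l=\{s^l_i+ju:\ 1\le i\le T,\ 1\le j\le1/(2u)\},\qquad n=\#\Ob_l\asymp T/u .
\]

\paragraph{Step 2: a pilot synchronization.}
Tildes and hats on $\Psi$, $I$ and similar objects refer to the matrices $\tilde c$ and $\hat c$. Choose $\tilde c\in\mathcal C$ and points $\tilde X_t\in\R^d$ such that
\begin{equation}\label{eq:pilot}
|S^l_m(t)-\tilde\Psi^l_m(\tilde X_t)|<\rho\quad\text{for all $l$ and }t\in\Ob_l,\qquad \#\{t\in\Ob_1:\tilde X_t\in B\}>n/2 .
\end{equation}

A \emph{chart} for record $l$ is a choice of $d$ elements of $\T_k$. We write $\phi$ and $\Phi$ for the corresponding subvectors of $\Psi^l_k$ and $S^l_k$, and $G_\phi=\nabla\phi\,c\,\nabla\phi^T$. By A3(iii) and the Cauchy--Binet formula, there is $\eta'>0$ such that, for every $c\in\mathcal C$ and every $l$, some chart has $\det G_\phi(x)\ge2\eta'$. We call a chart \emph{admissible} for $c$ if $\det G_\phi(x)>\eta'$.

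Fix $r_0>0$, depending only on the class, such that $B(x,2r_0)\subset B$ and every admissible chart is a diffeomorphism on $B(x,2r_0)$, whose inverse is uniformly Lipschitz and has uniformly bounded derivatives of each order. In each record we select the chart $\phi^l$ that maximizes $\det\tilde G_\phi(x)$.

\paragraph{Step 3: averages without reconstruction bias.}
For a smooth $\psi:\R^d\to\R$ and $\tau\in\T_{k+1}\cup\{\emptyset\}$, write $\Phi^-=\Phi(t-u_k)$ and put
\begin{align*}
H_{\psi,\tau}(t)&=\sum_{q=0}^Q\frac1{q!}\sum_{r=1}^Mw_r\,\nabla^q\psi(\Phi^-)\Big[\big(\Phi(t+iru_k)-\Phi^-\big)_{1\le i\le q}\Big]\;Z_{k,\tau}\big(t+(q+1)ru_k\big),\\
A_{\psi,\tau}&=\frac1n\sum_{t\in\Ob_l}1_{\{\tilde X_t\in B(x,r_0)\}}\,H_{\psi,\tau}(t).
\end{align*}
Here $\nabla^q\psi$ is the $q$-linear derivative. The variable $H_{\psi,\tau}(t)$ is $\F_{t+u}$-measurable and stands in for $\psi(\phi(X_t))f_\tau(X_t)$.

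\paragraph{Step 4: linking the records.}
We estimate $F^l=\Psi^l_{k+1}\circ(\phi^l)^{-1}$ by local polynomials. Let $\varsigma=\sqrt\rho$, and let $z^l$ be a point of $\rho\mathbb Z^d$ nearest to $\tilde\phi^l(x)$. Take $q_0\ge4d+3$ with $\varsigma^{q_0}\le\Delta^\beta$. Let $p_\alpha(z)=((z-z^l)/\varsigma)^\alpha$ for $|\alpha|\le q_0$. Let $\psi_0$ be a fixed nonnegative smooth bump, rescaled to the ball $B(z^l,\varsigma)$. Define $\check F^l_\tau=\sum_\alpha\theta_{\alpha,\tau}p_\alpha$ by
\begin{equation}\label{eq:normal}
\sum_\alpha A_{\psi_0p_\alpha p_{\alpha'},\emptyset}\;\theta_{\alpha,\tau}=A_{\psi_0p_{\alpha'},\tau}\qquad(|\alpha'|\le q_0,\ \tau\in\T_{k+1}).
\end{equation}
Then choose $\hat c\in\mathcal C$ for which all the selected charts are admissible and, for every $l$,
\begin{equation}\label{eq:link}
|\hat\phi^l(x)-z^l|<\varsigma/2,\qquad \|\hat F^l-\check F^l\|_{C^{4d+3}(\bar B(z^l,\varsigma))}<h^\beta .
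\end{equation}

\paragraph{Step 5: the estimator.}
Let $\mathbb K$ be a smooth compactly supported kernel on $\R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $\psi_z=\mathbb K((\cdot-z)/h)$. Using record 1, we set
\[
\hat\pi(x)=|\det\nabla\hat\phi^1(x)|\;h^{-d}A_{\psi_{\hat z},\emptyset},\qquad \hat z=\hat\phi^1(x),
\]
truncated to $[0,\mathcal L]$. If one of the steps has no solution, we set $\hat\pi(x)=0$. The constraints \eqref{eq:pilot} and \eqref{eq:link} are open, and $\mathcal C$ is separable for local $C^\infty$ convergence. Taking the first solution in a countable dense set therefore gives a measurable estimator.

\subsection{Main results}\label{s:results}

We say that events hold \emph{with overwhelming probability} (w.o.p.) if their complements have probability $O(\Delta^p)$ for every $p$, uniformly over $\Sigma$. The first proposition says that the unobserved components are recovered in every session. The second says that the link between the records is learned as accurately as we hope to estimate $\pi$.

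\begin{proposition}\label{p:pilot}
Under \eqref{eq:poly}, w.o.p.\ problem \eqref{eq:pilot} has a solution, and every solution satisfies $|\tilde X_t-X_t|\le C\rho$ whenever $X_t$ or $\tilde X_t$ lies in $B$. Moreover $|\tilde\Psi^l_m(x)-\Psi^l_m(x)|\le C\rho$ for all $l$.
\end{proposition}

\begin{proposition}\label{p:link}
Under \eqref{eq:poly}, w.o.p.\ the selected charts are admissible for $c$, Step 4 has a solution, and every solution satisfies
\[
|\hat\phi^1(x)-\phi^1(x)|+|\nabla\hat\phi^1(x)-\nabla\phi^1(x)|\le Ch^\beta .
\]
\end{proposition}

They lead to our first main result.

\begin{theorem}\label{t:upper}
Let $d\ge2$, $\beta\ge2$ and $0<\gamma'<\gamma_d$. There is a constant $C$ such that, for $T$ large enough, $\Delta$ small enough and every placement of the sessions,
\[
\sup_{(c,b)\in\Sigma}\E|\hat\pi(x)-\pi(x)|^2\le C\big(v_T^2+\Delta^{2\gamma'\beta}\big).
\]
\end{theorem}

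The second shows that both terms are needed, already for a known diffusion matrix.

\begin{theorem}\label{t:lower}
Let $d\ge2$ and $\beta\ge2$. Fix $c\in\mathcal C$, $\gamma''>\gamma_d$ and $\kappa>1$, and let $\mathcal L$ be large enough. Suppose that \eqref{eq:poly} holds and that the records come from one trajectory. Suppose also that all sessions lie in $[0,\kappa T]$, and that sessions of different components are at distance at least $1/\kappa$. Then, for large $T$,
\[
\inf_{\tilde\pi}\ \sup_{b:(c,b)\in\Sigma}\E|\tilde\pi-\pi(x)|^2\ge C^{-1}\big(v_T^2+\Delta^{2\gamma''\beta}\big).
\]
\end{theorem}

Take $\Delta=T^{-\theta}$ in the setting of Theorem \ref{t:lower}, and put
\[
\theta_*=\frac{2^{k+1}}{2\beta+d-2}.
\]
For $\theta>\theta_*$ the minimax error has exactly the order $v_T$. For $\theta<\theta_*$ it is $\Delta^{\gamma_d\beta+o(1)}$. In the synchronous case, \cite{AG} obtains the rate $v_T$ as soon as $\theta\ge2/(2\beta+d-2)$. Removing all overlap thus multiplies that exponent by $2^k$, which is of order $\log d$. If $\beta>2^k$, then $\theta_*$ is even smaller than the exponent $2\beta/(2\beta+d-2)$ that Theorem 4 of \cite{AG} requires of the asynchronicity $\Delta'$.

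Assumption A3 cannot simply be dropped from Theorem \ref{t:upper}. Take $c=\mathrm{Id}$ and $b_\pm=\frac12\nabla\log\pi_\pm$, where
\[
\pi_\pm(y)\propto\exp\big(-\lambda\sqrt{1+|y|^2}\pm\chi(y_1)\chi(y_2)\big)
\]
and $\chi$ is odd, smooth and compactly supported. Changing the sign of either the first or the second component turns one process into the other. So each component has the same law under both models. If the records come from independent trajectories, no estimator is consistent at a point where $\chi(x_1)\chi(x_2)\neq0$.

\section{Proof of the main results, upper bound}\label{s:upper}

Throughout this section \eqref{eq:poly} holds and $\Delta$ is small. For a measurable $\varphi$ with $|\varphi|\le1$, w.o.p.
\begin{equation}\label{eq:occ}
\Big|\frac1n\sum_{t\in\Ob_l}\varphi(X_t)-\int\varphi\,\pi\Big|\le T^{-1/4}.
\end{equation}
Indeed, for each $j$ the moment inequality of Section \ref{s:model} applies to $(\varphi(X_{s^l_i+ju}))_{i\le T}$. By Minkowski's inequality, the left side has $L^p$ norm $O(T^{-1/2})$ for every $p$.

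\subsection{Bias and moments of the statistics}

\begin{lemma}\label{l:brackets}
1) For every bounded drift, $j\le m$ and $p\ge1$, under $\E_y$ and uniformly in $y$,
\begin{equation}\label{eq:mom}
\|S_{j,\tau}(0)-f_\tau(y)\|_p\le C\sqrt{u_j},\qquad \|Z_{j,\tau}(0)\|_p\le C .
\end{equation}
2) Let $\lambda\le1$, and suppose that the drift is smooth with $|\partial^\alpha b|\le C_\alpha\lambda^{-|\alpha|}$ for all $\alpha$. Put $|\varphi|_q=\max_{|\alpha|\le q}\lambda^{|\alpha|}\|\partial^\alpha\varphi\|_\infty$. Let $j\le m$ satisfy $u_j\le C\Delta^\delta\lambda^2$. Let $S$ be $S_{j,\tau}(0)$ or $Z_{j,\tau}(0)$, and let $t\le\lambda^2$ be at or after the end of its window. Then, for some $q$ and every smooth $\varphi$,
\begin{equation}\label{eq:exact}
\sup_y\big|\E_y[(S-f_\tau(y))\,\varphi(X_t)]\big|\le C\Delta^{\delta M-m-1}|\varphi|_q .
\end{equation}
\end{lemma}

\begin{proof}
First take a drift as in 2). Rescaling space by $\lambda$ and time by $\lambda^2$ gives coefficients with bounded derivatives. Hence
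\begin{equation}\label{eq:smooth}
|P_t\varphi|_q\le C|\varphi|_q\quad(t\le\lambda^2),\qquad |L\varphi|_q\le C\lambda^{-2}|\varphi|_{q+2}.
\end{equation}
So it suffices to prove \eqref{eq:exact} when $t$ is the end of the window. We prove \eqref{eq:mom} and \eqref{eq:exact} together by induction on $j$, with the exponent $\delta M-j$ for $S_j$ and $\delta M-j-1$ for $Z_j$. We take $\delta M\ge m+2$. The case $\tau=\bullet$ is trivial, and it covers $S_0$.

Assume the claims for $S_j$. They imply the following \emph{replacement rule}. Consider the expectation of a product of statistics $S_{j,\tau_i}(t_i)$ with non-overlapping windows, multiplied by a later factor $\varphi(X_t)$. Each $S_{j,\tau_i}(t_i)$ may be replaced by $f_{\tau_i}(X_{t_i})$, at a cost $C\Delta^{\delta M-j}|\varphi|_q$. To see this, make the replacements from the last factor to the first. By the Markov property and \eqref{eq:smooth}, the factors already replaced act as a test function in \eqref{eq:exact}. The earlier factors have bounded moments.

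\emph{The statistic $Z_j$.} Its moments are bounded, because both differences in its definition are $O(\sqrt{u_j})$ in every $L^p$. Write $f=f_\tau$, $g=f_{\tau'}$ and $t=4Mu_j$, and set
\[
G(s)=\E_y\big[(f(X_{3s})-f(X_0))(g(X_{2s})-g(X_s))\,\varphi(X_t)\big],\qquad 0\le s\le Mu_j .
\]
By the replacement rule,
\[
\E_y[Z_{j,[\tau,\tau']}(0)\varphi(X_t)]=\sum_rw_r\frac{G(ru_j)}{ru_j}+O(\Delta^{\delta M-j-1}|\varphi|_q).
\]
The function $G$ is a combination of four terms $P_{s_1}(f_1P_{s_2}(f_2P_{s_3}\varphi))(y)$, where the $s_i$ are affine in $s$. So \eqref{eq:smooth} gives $|G^{(i)}|\le C\lambda^{-2i}|\varphi|_{2i}$. Also $G(0)=0$, and It\^o's formula gives $G'(0)=\Gamma(f,g)(y)P_t\varphi(y)$. By Taylor's formula and the choice of the $w_r$, the sum equals $G'(0)$ up to
\[
C\lambda^{-2}(u_j/\lambda^2)^M|\varphi|_{2M+2}\le C\Delta^{\delta M-1}|\varphi|_{2M+2}.
\]
This proves the claim for $Z_j$.

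\emph{The statistic $S_{j+1}$.} Let $t_i=4Miu_j$ and $t=u_{j+1}$. By the claim for $Z_j$, in $\E_y[S_{j+1,\tau}(0)\varphi(X_t)]$ we may replace each $Z_{j,\tau}(t_i)$ by $f_\tau(X_{t_i})$. The weights $\varkappa_{N_j,i}$ then extrapolate $s\mapsto P_s(f_\tau P_{t-s}\varphi)(y)$ to $s=0$, with error $C(u_{j+1}/\lambda^2)^M|\varphi|_{2M}$. This gives \eqref{eq:exact}.

Taking $\varphi=1$ gives $\E[Z_{j,\tau}(t_i)\mid\F_{t_i}]=f_\tau(X_{t_i})+O(\Delta)$, which is $f_\tau(y)+O(\sqrt{u_{j+1}})$ in $L^p$. By Burkholder's inequality, the martingale part of $S_{j+1,\tau}(0)$ has $L^p$ norm at most $CN_j^{-1/2}\le C\sqrt{u_{j+1}}$. This completes the induction.

Finally, for $b=0$ and $\lambda=1$ the induction reaches $j=m$. Girsanov's theorem and the Cauchy--Schwarz inequality extend \eqref{eq:mom} to every bounded drift.
\end{proof}

\begin{lemma}\label{l:H}
Fix a chart. Let $\psi$ be supported in a fixed bounded set, with $|\partial^\alpha\psi|\le C_\alpha h^{-|\alpha|}$. Let $\chi_t$ be the indicator that $\phi(X_t)$ is within distance $h$ of the support of $\psi$. The $\F_t$-measurable event
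\[
\mathcal E_t=\{|\Phi^--\phi(X_t)|\le h\Delta^{\delta/2}\}
\]
holds w.o.p., and on this event
\[
\E[|H_{\psi,\tau}(t)|^p\mid\F_t]\le C\chi_t,\qquad
\big|\E[H_{\psi,\tau}(t)\mid\F_t]-\psi(\phi(X_t))f_\tau(X_t)\big|\le C\Delta^\delta h^\beta\chi_t .
\]
\end{lemma}

\begin{proof}
The claim on $\mathcal E_t$ follows from \eqref{eq:mom} and \eqref{eq:uk}. We work on $\mathcal E_t$, conditionally on $\F_t$. If $\chi_t=0$, everything vanishes. Otherwise, each factor $\Phi(t+iru_k)-\Phi^-$ is $O(h)$ in $L^p$. This gives the first bound, for any bounded drift after time $t$.

Replace the drift after time $t$ by $b_h=b*(h^{-d}\mathbb K(\cdot/h))$. Since $|b-b_h|\le Ch^{\beta-1}$, the Girsanov density on $[t,t+u]$ differs from one in $L^2$ by at most
\[
C\sqrt{u_k}\,h^{\beta-1}\le C\Delta^\delta h^\beta .
\]
So it remains to treat $b_h$, to which Lemma \ref{l:brackets} applies with $\lambda=h$.

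By the replacement rule, we may substitute $\phi(X_\cdot)$ for $\Phi(\cdot)$ and $f_\tau(X_\cdot)$ for $Z_{k,\tau}(\cdot)$, keeping $\Phi^-$ frozen. The cost is $Ch^{-Q}\Delta^{\delta M-m-1}$. By \eqref{eq:smooth}, the resulting expectations are smooth functions of $s=ru_k$. The weights $w_r$ extrapolate them to $s=0$ at a cost $Ch^{-Q}\Delta^{\delta M}$.

What remains is $f_\tau(X_t)$ times the Taylor polynomial of $\psi$ at $\Phi^-$, evaluated at $\phi(X_t)$. On $\mathcal E_t$ this polynomial differs from $\psi(\phi(X_t))$ by at most $C\Delta^{\delta Q/2}$. Choose $Q$, and then $M$, so that the three errors are at most $C\Delta^\beta$. Since $\Delta^\beta\le\Delta^\delta h^\beta$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{p:pilot}}

We first show that the brackets of any one component determine the curvature.

\begin{lemma}\label{l:curv}
Let $c,\tilde c\in\mathcal C$ and $y,\tilde y\in\R^d$, with at least one of $y,\tilde y$ in $B^+$. Then, for every $l$,
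\[
|I(y)-\tilde I(\tilde y)|\le C|\Psi^l_m(y)-\tilde\Psi^l_m(\tilde y)| .
\]
\end{lemma}

\begin{proof}
By symmetry let $y\in B^+$. By A3(i), some $d$ entries $\phi$ of $\Psi^l_{2d}$ satisfy $\det G_\phi(y)\ge1/C$. The entries of $G_\phi$ are entries of $\Psi^l_{2d+1}$.

Wherever $G_\phi$ is invertible, $\phi$ is a local coordinate system in which the inverse metric is $G_\phi$. In this system the gradient of a function $f$ is $G_\phi^{-1}\Gamma(\phi,f)$. By iteration, the derivatives of order $q$ of $G_\phi$ in these coordinates are universal polynomials in $\Psi^l_{2d+1+q}$ and $1/\det G_\phi$. The map $I$ is coordinate-free and involves $4d+2$ derivatives of the metric. So it is a universal polynomial in $\Psi^l_m$ and $1/\det G_\phi$.

If the right side of the inequality is small, then $\det\tilde G_\phi(\tilde y)\ge1/(2C)$. The same formula then gives $\tilde I(\tilde y)$, and the bound follows. If the right side is not small, use the boundedness of $I$ and $\tilde I$.
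\end{proof}

\begin{proof}[Proof of Proposition \ref{p:pilot}]
By \eqref{eq:mom}, \eqref{eq:occ}, \eqref{eq:eps} and a union bound, the following two statements hold w.o.p.
\begin{itemize}
\item The true pair $(c,(X_t))$ satisfies \eqref{eq:pilot}.
\item In each record, every point of $B$ is within distance $\rho$ of a state $X_s\in B$ with $s\in\Ob_l$.
\end{itemize}
For the second statement, cover $B$ by $O(\rho^{-d})$ subsets of diameter at most $\rho$ and of $\pi$-measure at least $\rho^d/C$. The rest of the proof is deterministic.

Take any solution of \eqref{eq:pilot}. Then
\begin{equation}\label{eq:agree}
|\Psi^l_m(X_t)-\tilde\Psi^l_m(\tilde X_t)|\le2\rho\qquad(t\in\Ob_l).
\end{equation}
By Lemma \ref{l:curv}, in every record,
\begin{equation}\label{eq:Iagree}
|I(X_t)-\tilde I(\tilde X_t)|\le C\rho\qquad\text{if $X_t\in B^+$ or $\tilde X_t\in B^+$.}
\end{equation}
Call $t$ \emph{good} if $X_t\in B$ and $\tilde X_t\in B^+$. A good time exists, because $X_t$ and $\tilde X_t$ each lie in $B$ for more than half of the $t\in\Ob_1$.

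Let $t$ be good, and let $s$ be a time of any record with $X_s\in B$ and $|X_s-X_t|\le3\rho$. By \eqref{eq:Iagree}, $|\tilde I(\tilde X_s)-\tilde I(\tilde X_t)|\le C\rho$. Then A3(ii) for $\tilde c$ gives
\begin{equation}\label{eq:near}
|\tilde X_s-\tilde X_t|\le C\rho .
\end{equation}
For each $j$ we can take such an $s$ in record $j$. The entry $\bullet$ of \eqref{eq:agree} then gives $|\tilde X^j_s-X^j_s|\le2\rho$. Together with \eqref{eq:near}, this shows that $|\tilde X_t-X_t|\le C\rho$ at every good time.

By \eqref{eq:near} again, every $s$ as above has $\tilde X_s\in B^+$, so it is good. Any two visited states in the convex set $B$ are joined by a chain of visited states in $B$ with steps at most $3\rho$. Hence every $t$ with $X_t\in B$ is good. The constant does not accumulate along the chain, since the bound at a good time is proved afresh each time.

If $\tilde X_t\in B$, take $s$ with $X_s\in B$ and $|X_s-\tilde X_t|\le\rho$. Then $|\tilde X_s-\tilde X_t|\le C\rho$, so \eqref{eq:Iagree} gives $|I(X_t)-I(X_s)|\le C\rho$. By A3(ii) for $c$ we get $|X_t-X_s|\le C\rho$, and so $|X_t-\tilde X_t|\le C\rho$.

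The last assertion follows from \eqref{eq:agree} at a time $t\in\Ob_l$ with $|X_t-x|\le\rho$.
\end{proof}

\subsection{Proof of Proposition \ref{p:link}}

\begin{proof}
The matrix $G_\phi(x)$ is made of entries of $\Psi_{k+1}(x)$, and $k+1\le m$. So Proposition \ref{p:pilot} shows that, w.o.p., the selected charts are admissible for $c$ and $|z^l-\phi^l(x)|\le C\rho$. This leaves a bounded number of possible charts and centres. We may therefore treat them as deterministic and take a union bound.

\emph{Removing the pilot.} Let $\psi$ be as in Lemma \ref{l:H} and supported within distance $C\varsigma$ of $\phi(x)$. Put
\begin{align*}
A^\circ_{\psi,\tau}&=\frac1n\sum_{t}1_{\{X_t\in B(x,r_0)\}}1_{\mathcal E_t}H_{\psi,\tau}(t),\\
\bar A_{\psi,\tau}&=\frac1n\sum_{t}1_{\{X_t\in B(x,r_0)\}}\psi(\phi(X_t))f_\tau(X_t).
\end{align*}
Work on the event of Proposition \ref{p:pilot}, intersected with all the $\mathcal E_t$. Suppose that $H_{\psi,\tau}(t)\ne0$ and that one of $X_t,\tilde X_t$ lies in $B(x,r_0)$. Then $X_t\in B(x,2r_0)$ and $|\phi(X_t)-\phi(x)|\le C\varsigma$. Hence both points are within distance $C\varsigma$ of $x$. So w.o.p.
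\begin{equation}\label{eq:Acirc}
A_{\psi,\tau}=A^\circ_{\psi,\tau}\quad\text{simultaneously for all such $\psi$.}
\end{equation}

By Lemma \ref{l:H}, when all the $\mathcal E_t$ hold, $A^\circ_{\psi,\tau}-\bar A_{\psi,\tau}$ is an average of martingale differences with bounded moments, plus $O(\Delta^\delta h^\beta)$. By \eqref{eq:uk} and $T^{-1/2}\le v_T\le h^\beta$,
\[
n^{-1/2}\le C\sqrt{u_k/T}\le C\Delta^\delta h^\beta .
\]
Burkholder's inequality now gives, for each fixed $\psi$ and w.o.p.,
\begin{equation}\label{eq:e0}
|A_{\psi,\tau}-\bar A_{\psi,\tau}|\le e_0:=\Delta^{\delta/2}h^\beta .
\end{equation}

\emph{The regression.} Since $\varsigma\ge h$, \eqref{eq:e0} applies to all the terms of \eqref{eq:normal}. The expectation of the matrix $(\bar A_{\psi_0p_\alpha p_{\alpha'},\emptyset})$ has smallest eigenvalue at least $\varsigma^d/C$, because $\pi\ge1/C$ on $B$. By \eqref{eq:occ}, \eqref{eq:e0} and \eqref{eq:eps}, w.o.p.\ the matrix of \eqref{eq:normal} has an inverse of norm at most $C\varsigma^{-d}$.

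The Taylor coefficients of $F^l$ at $z^l$, in the basis $(p_\alpha)$, solve the system with $\bar A$ in place of $A$ up to $C\varsigma^{q_0+1}\le Ce_0$. Hence they solve \eqref{eq:normal} up to $Ce_0$. It follows that
\[
\|\check F^l-F^l\|_{C^{4d+3}(\bar B(z^l,\varsigma))}\le Ce_0\,\varsigma^{-5d-3}\le C\Delta^{\delta/4}h^\beta<h^\beta .
\]
So the true $c$ solves \eqref{eq:link}. For any solution $\hat c$, the derivatives of $\hat F^l$ and $F^l$ at $\phi^l(x)$ agree within $2h^\beta$ up to order $4d+3$.

\emph{The matching.} Near $x$ define $\Upsilon_l=(\hat\phi^l)^{-1}\circ\phi^l$. Put $y^l=\Upsilon_l(x)$ and $J_l=\nabla\Upsilon_l(x)$. Then $|y^l-x|\le C\varsigma$, so $y^l\in B$.

The vector $F^l$ contains the inverse metric written in the chart $\phi^l$. So $I\circ(\phi^l)^{-1}$ and its first derivatives are smooth functions of the derivatives of $F^l$ of order at most $4d+3$. The same functions give $\hat I\circ(\hat\phi^l)^{-1}$ in terms of $\hat F^l$. Therefore
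\[
\hat I(y^l)=I(x)+O(h^\beta),\qquad \nabla\hat I(y^l)\,J_l=\nabla I(x)+O(h^\beta).
\]
The right sides do not depend on $l$. By A3(ii) for $\hat c$, which also gives $|\nabla\hat I(y^1)v|\ge\eta|v|$, we obtain
\[
y^l=y^1+O(h^\beta),\qquad J_l=J_1+O(h^\beta).
\]
On the other hand, the entry $\bullet$ of $F^l$ is the $l$-th original coordinate. So the $l$-th coordinate of $y^l$ is $x_l+O(h^\beta)$, and the $l$-th row of $J_l$ is that of the identity up to $O(h^\beta)$.

Letting $l$ vary, we find $y^1=x+O(h^\beta)$ and $J_1=\mathrm{Id}+O(h^\beta)$. Since $\phi^1=\hat\phi^1\circ\Upsilon_1$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}

\begin{proof}
The estimator is bounded, so events of negligible probability may be discarded. There are finitely many charts, so we may fix an admissible $\phi=\phi^1$. The function $\pi^\phi=(\pi/|\det\nabla\phi|)\circ\phi^{-1}$ has bounded $C^\beta$ norm near $\phi(x)$, and
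\[
\pi(x)=|\det\nabla\phi(x)|\,\pi^\phi(\phi(x)).
\]
For $|z-\phi(x)|\le h$, the moment conditions on $\mathbb K$ give $h^{-d}\E\bar A_{\psi_z,\emptyset}=\pi^\phi(z)+O(h^\beta)$. By Proposition \ref{p:link}, $|\hat z-\phi(x)|\le Ch^\beta\le h$ w.o.p. In view of that proposition and of \eqref{eq:Acirc}, it suffices to show that
\begin{equation}\label{eq:sup}
\E\sup_{|z-\phi(x)|\le h}|\Xi(z)|^2\le Ch^{2\beta},\qquad \Xi(z)=h^{-d}\big(A^\circ_{\psi_z,\emptyset}-\E\bar A_{\psi_z,\emptyset}\big).
\end{equation}

Let $\varphi$ be bounded by $Ch^{-d}$ and supported in a ball of radius $Ch$. By the bounds of Section \ref{s:model}, $|\mathrm{Cov}(\varphi(X_0),\varphi(X_t))|$ is at most $C(h\vee\sqrt t)^{-d}$ for $t\le1$. It is at most $C\min(1,h^{-2d}e^{-t/C})$ for $t\ge1$. The times in $\Ob_1$ are $u$-separated and $u\le h^2$. Hence
\begin{equation}\label{eq:var}
\mathrm{Var}\Big(\frac1n\sum_t\varphi(X_t)\Big)\le\frac CT\Big(h^{2-d}+\int_0^1(h\vee\sqrt t)^{-d}dt+\log T\Big)\le Cv_T^2\le Ch^{2\beta}.
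\end{equation}
This bounds the variance of $h^{-d}\bar A_{\psi_z,\emptyset}$.

By Lemma \ref{l:H}, $h^{-d}(A^\circ_{\psi_z,\emptyset}-\bar A_{\psi_z,\emptyset})$ is the sum of three terms.
\begin{itemize}
\item The first is a martingale, with variance at most $Ch^{-d}/n\le Ch^{2-d}/T\le Ch^{2\beta}$.
\item The second is bounded by $Ch^\beta n^{-1}\sum_th^{-d}\chi_t1_{\{X_t\in B(x,r_0)\}}$. By \eqref{eq:var}, its second moment is $O(h^{2\beta})$.
\item The third comes from the events $\mathcal E_t^c$ and is negligible.
\end{itemize}
Thus $\E|\Xi(z)|^2\le Ch^{2\beta}$.

The variable $h^{|\alpha|}\partial^\alpha\Xi(z)$ has the same form, with $\pm\partial^\alpha\mathbb K$ in place of $\mathbb K$. So it satisfies the same bound. The Sobolev inequality on the ball $B(\phi(x),h)$ now gives \eqref{eq:sup}. Since $h^{2\beta}\le v_T^2+\Delta^{2\gamma'\beta}$, the theorem is proved.
\end{proof}

\section{Proof of the main results, lower bound}\label{s:lower}

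Fix $c\in\mathcal C$. Let
\[
\pi_*(y)\propto\exp\big(-\lambda_*\sqrt{1+|y|^2}\big),\qquad b_*=\tfrac12(\mathrm{div}\,c+c\nabla\log\pi_*).
\]
We take $\lambda_*$ so large that $\pi_*(B)\ge3/4$ and $\langle y,b_*(y)\rangle\le-|y|$ for large $|y|$. In this section $\E$ and $L$ refer to the two-sided stationary diffusion with coefficients $(c,b_*)$.

For a smooth $U$ supported in a fixed compact set, the drift $b_*+c\nabla U$ defines a reversible diffusion with invariant density proportional to $\pi_*e^{2U}$. If $\|U\|_{C^\beta}$ is bounded and $\|U\|_\infty$ is small, this model belongs to $\Sigma$ for large $\mathcal L$.

\subsection{Proof of Proposition \ref{p:cont}}

\begin{proof}
Let $\psi$ be smooth, equal to one on $B(0,1/2)$ and supported in $B(0,1)$, and let $h_*=v_T^{1/\beta}$. Take
\[
U=v_T\,\psi\Big(\frac{\cdot-x}{h_*}\Big)\quad(d\ge3),\qquad
U=\frac{v_T}J\sum_{i=1}^J\psi\big(2^i(\cdot-x)\big),\ \ 2^{-J}\asymp h_*\quad(d=2).
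\]
In both cases $\|U\|_{C^\beta}\le C$, $U(x)=v_T$, $\int|U|=o(v_T)$ and $\int|\nabla U|^2\le C/T$. For $d=2$ the last bound uses that the gradients of the summands have disjoint supports.

By Girsanov's theorem, the Kullback--Leibler divergence between the laws on $[0,\kappa T]$ of the models given by $U$ and by $0$ is bounded. Their invariant densities differ at $x$ by at least $v_T/C$. The two-hypotheses bound \cite[Theorem 2.2]{Tsy} concludes the proof.
\end{proof}

\subsection{The hypotheses}

By Proposition \ref{p:cont}, only the term $\Delta^{2\gamma''\beta}$ of Theorem \ref{t:lower} remains to be proved. Take $0<\epsilon\le\gamma/2$ with $\gamma+2\epsilon\le\gamma''$, and set
\[
g_j=\Delta^{2^{-j}},\qquad g=g_k=\Delta^{2\gamma},\qquad \ell=\Delta^{\gamma+\epsilon},\qquad \omega=\Delta^{-\gamma-2\epsilon}.
\]

\emph{A triangular form.} Fix $l$. By A3(iii), we can complete $\Psi^l_{k-1}$ to a coordinate system $\Theta^l$ near $x$. We order the coordinates so that the first $d_j$ of them form $\Psi^l_j$, for every $j<k$. The \emph{level} of the $i$-th coordinate is $\min\{j:i\le d_j\}$. The only coordinate of level $0$ is the observed one, and the last coordinate has level $k$.

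Let $\sigma$ be the lower triangular Cholesky factor of the diffusion matrix in these coordinates. For $j\le k-2$, the entries of the leading $d_j\times d_j$ block of that matrix are themselves coordinates of level at most $j+1$. Hence, for every $j$,
\begin{equation}\label{eq:tri}
\text{the rows of $\sigma$ of level $j$ depend only on the coordinates of level at most $j+1$.}
\end{equation}
We compose $\sigma$ and the drift $\mu$ of $\Theta^l(X)$ with a coordinatewise smooth cutoff. This extends them from a small box to $\R^d$. The extensions have bounded derivatives, $\sigma^{-1}$ is bounded, and \eqref{eq:tri} still holds.

\emph{The perturbation.} Choose $\xi\in\R^d$ such that, for every $l$, the function
\[
P^l(z)=\xi\cdot((\Theta^l)^{-1}(z)-x)
\]
satisfies $\partial_dP^l\ne0$ at $\Theta^l(x)$. This only excludes $d$ hyperplanes. Take $r_1$ so small that, on $B(x,4r_1)$, the preceding description is valid for all $l$ and the $|\partial_dP^l|$ are bounded below. Let $\chi$ be smooth and supported in $B(x,r_1)$, with $\chi(x)=1$. For $\theta\in\R$ put
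\[
U_\theta(y)=\omega^{-\beta}\chi(y)\cos\big(\omega\,\xi\cdot(y-x)+\theta\big),\qquad V_\theta=LU_\theta+\tfrac12\Gamma(U_\theta,U_\theta).
\]
The norms $\|U_\theta\|_{C^\beta}$ are bounded. Both $U_\theta$ and $V_\theta$ have the form
\begin{equation}\label{eq:form}
\mathcal V\big(y,\ \omega\,\xi\cdot(y-x)+\theta\big),
\end{equation}
where $\mathcal V$ is smooth, periodic in its last variable, and supported in $B(x,r_1)$ in $y$. Since $\beta\ge2$, all the derivatives of $\mathcal V$ are bounded uniformly in $\omega$.

Let $N=\lceil\kappa T/g\rceil$. By the formulas of Girsanov and It\^o, the law on $[0,Ng]$ of the model $U_\theta$ has density $\Lambda_\theta/\E\Lambda_\theta$ with respect to the base model, where
\[
\Lambda_\theta=\exp\Big(U_\theta(X_0)+U_\theta(X_{Ng})-\int_0^{Ng}V_\theta(X_t)\,dt\Big)=\prod_{i=1}^N(1+R_i).
\]
Here $1+R_i=\exp(-\int_{(i-1)g}^{ig}V_\theta(X_t)dt)$, except that the two boundary terms are included in the first and last factors. We have $|R_i|+|\partial_\theta R_i|\le Cg$. For an interval $J\subset\{1,\dots,N\}$ we write $R_J=\prod_{i\in J}R_i$.

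\emph{Adding a negligible noise.} We add independent $\mathcal N(0,\nu^2)$ variables to the observations, with $\nu=\Delta^{\kappa+2}$. Under each model $U_\theta$, this changes the law of the data by $o(1)$ in total variation.

To see this, note that the observation times are $\Delta$-separated. By reversibility, the joint density of the states at these times can be factorized outwards from any one state $y_i$. This state then appears only in the invariant density and as the starting point of at most two transitions. The Bismut--Elworthy--Li formula \cite{EL} gives
\[
\sup_y\int|\nabla_yp_t(y,y')|\,dy'\le C(t\wedge1)^{-1/2}.
\]
So the gradient of the joint density in $y_i$ has $L^1$ norm at most $C\Delta^{-1/2}$. The total change is at most $C(T/\Delta)\,\nu\,\Delta^{-1/2}=o(1)$. From now on we work with the noisy data.

\subsection{Shifting the hidden path}

\begin{lemma}\label{l:shift}
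Fix integers $M_1$ and $p$. Let $J=\{i_0,\dots,i_1\}$ have at most $M_1$ elements, and put $t_0=(i_0-2)g$ and $t_1=(i_1+1)g$. Let $\mathcal G$ be a function, bounded by one, of $X_{t_1}$ and of the noisy observations made in $(t_0,t_1]$. Then, uniformly in $J$, $\mathcal G$, $y$ and $\theta$,
\[
\big|\E[\mathcal G\,\partial_\theta R_J\mid X_{t_0}=y]\big|\le C\Delta^p .
\]
\end{lemma}

\begin{proof}
The window $[t_0,t_1]$ has length $O(g)$. So at most one component $l$ is observed in it; if there is none, take $l=1$. If $y\notin B(x,2r_1)$, then $\partial_\theta R_J=0$ w.o.p. Otherwise $X$ stays in $B(x,3r_1)$ w.o.p. We may then replace $\Theta^l(X)$ by the solution of
\[
dY=\mu(Y)\,dt+\sigma(Y)\,dW,\qquad Y_{t_0}=\Theta^l(y).
\]
The observations are $Y^1_{s_i}+\nu\varepsilon_i$, where the $\varepsilon_i$ are standard Gaussian variables independent of $W$.

\emph{Step 1: the shift.} Complete the times $s_i$ to a grid with spacings in $[\Delta,2\Delta]$, and let $t^+$ be the first grid point at or after $t$. Put
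\[
\lambda_0(t)=\frac1{t^+-t+\nu^2},\qquad \lambda_j=\frac1{g_j}\quad(1\le j<k),\qquad \lambda_k=0 .
\]
Let $\boldsymbol\lambda(t)$ be the diagonal matrix equal to $\lambda_j$ on the coordinates of level $j$. Let $\varrho$ be the piecewise linear function that equals $0$ at $t_0$ and $t_1$ and equals $1$ on $[t_0+g,t_1-g]$. For $s\in[-1,1]$ define $D=D(s)$ by
\begin{equation}\label{eq:D}
dD=-\boldsymbol\lambda D\,dt+\frac{\sigma(Y+\varrho D)-\sigma(Y)}{\varrho}\,dW,\qquad D_{t_0}=s\ell e_d .
\end{equation}
The quotient extends smoothly to $\varrho=0$. It vanishes at $D=0$ and has bounded derivatives in $D$. So $D$ is smooth in $s$, and its derivatives have finite moments.

The process $\tilde Y=Y+\varrho D$ agrees with $Y$ at $t_0$ and $t_1$. It solves
\[
d\tilde Y=\mu(\tilde Y)\,dt+\sigma(\tilde Y)(dW+\zeta\,dt),\qquad
\zeta=\sigma(\tilde Y)^{-1}\big(\mu(Y)-\mu(\tilde Y)+\varrho'D-\varrho\boldsymbol\lambda D\big).
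\]
Put $\zeta'_i=\varrho(s_i)D^1_{s_i}/\nu$ and $\tilde\varepsilon_i=\varepsilon_i-\zeta'_i$. Passing from $(Y,\varepsilon)$ to $(\tilde Y,\tilde\varepsilon)$ changes neither the observations nor the final state. So it does not change $\mathcal G$.

\emph{Step 2: the size of the shift.} Let $\ell_j=\ell g_j/g$, so that $\ell_k=\ell$ and $\ell_j=\sqrt{g_j}\,\ell_{j+1}$. Write $D^{[j]}$ for the coordinates of level $j$. We claim that, for all $q\ge0$ and all moment orders $p'$,
\begin{equation}\label{eq:size}
\|\partial_s^qD^{[j]}_t\|_{p'}\le C\lambda_j(t)^{-1/2}\ell_{j+1}\le C\ell_j\quad(j<k),\qquad
\|\partial_s^q(D_t-s\ell e_d)\|_{p'}\le C\ell\sqrt g .
\end{equation}

For $j<k$, let
\[
\mathsf w_j(t)=\int_{t_0}^t\exp\Big(-2\int_{t'}^t\lambda_j\Big)dt' .
\]
It solves $\mathsf w_j'=1-2\lambda_j\mathsf w_j$, and $\mathsf w_j\le1/\lambda_j$. For $j=0$ this holds because $1/\lambda_0$ solves the same equation between grid points and jumps upwards at them.

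We argue by induction on $q$. By \eqref{eq:tri}, the diffusion coefficient of $\partial_s^qD^{[j]}$ is bounded by $C\sum_{j'\le j+1}|\partial^q_sD^{[j']}|$, plus products of lower order derivatives of the same coordinates. By induction these products are $O(\ell_{(j+1)\wedge k})$ in $L^{p'}$. Put $\mathsf d_j=\sup_t\|\partial_s^qD_t^{[j]}\|_{p'}$. Variation of constants and the Burkholder--Davis--Gundy inequality give
\begin{align*}
\|\partial_s^qD^{[j]}_t\|_{p'}&\le C\lambda_j(t)^{-1/2}\Big(\sum_{j'\le j+1}\mathsf d_{j'}+\ell_{j+1}\Big)\qquad(j<k),\\
\|\partial_s^q(D_t-s\ell e_d)^{[k]}\|_{p'}&\le C\sqrt g\,\Big(\sum_{j'\le k}\mathsf d_{j'}+\ell\Big).
\end{align*}
Now $1/\lambda_j\le3g_j$, which tends to zero. Going up from $j=0$ and absorbing the lower levels, we get $\mathsf d_j\le C\sqrt{g_j}(\mathsf d_{j+1}+\ell_{j+1})$ for $j<k$, and then $\mathsf d_k\le C\ell$. Going back down gives $\mathsf d_j\le C\ell_j$. Since $\ell_{k-1}=\ell g$, this proves \eqref{eq:size}.

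We have
\[
\frac{\ell_j}{g_j}=\frac\ell g,\qquad \ell_1^2=\frac{\ell^2\Delta}{g^2},\qquad \int_{t_0}^{t_1}\lambda_0\le C\frac g\Delta\log\frac1\Delta,\qquad \lambda_0(s_i)=\nu^{-2}.
\]
There are $O(g/\Delta)$ observations in the window, and $|\varrho'|\le1/g$. So \eqref{eq:size} yields
\begin{equation}\label{eq:cost}
\int_{t_0}^{t_1}\|\partial_s^q\zeta_t\|_{p'}^2\,dt+\sum_i\|\partial_s^q\zeta'_i\|_{p'}^2\le C\frac{\ell^2}g\log\frac1\Delta=C\Delta^{2\epsilon}\log\frac1\Delta .
\end{equation}

\emph{Step 3: change of measure.} Put
\[
\mathcal D_s=\exp\Big(-\int\zeta\cdot dW-\frac12\int|\zeta|^2dt+\sum_i\zeta'_i\varepsilon_i-\frac12\sum_i\zeta_i'^2\Big).
\]
Fix a large integer $q_1$. Let $\Omega_1$ be the event that, for all $s\in[-1,1]$, $t\in[t_0,t_1]$ and $q\le q_1+3$,
\begin{gather*}
|\partial_s^q\log\mathcal D_s|\le1,\qquad \int|\zeta|^2dt+\sum_i\zeta_i'^2<1,\\
|\partial^q_s(D_t-s\ell e_d)|\le\ell\Delta^{\gamma/2},\qquad |Y_t-Y_{t_0}|\le\Delta^{\gamma/2}.
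\end{gather*}
By \eqref{eq:size} and \eqref{eq:cost}, $\Omega_1$ holds w.o.p. Uniformity in $s$ comes from the Sobolev inequality. Uniformity in $t$ comes from a union bound on a polynomially fine grid and Kolmogorov's criterion, since the coefficients of \eqref{eq:D} are bounded by fixed powers of $1/\Delta$ times $|D|$.

For fixed $s$, stop $\zeta$ and $\zeta'$ before $\int|\zeta|^2$ and $\sum\zeta_i'^2$, respectively, exceed one. The stopped density has mean one and bounded second moment. Under it, the solution driven by the shifted Brownian motion, together with the shifted noise, has the law of $(Y,\varepsilon)$. On $\Omega_1$ the stopping does not occur. By the Cauchy--Schwarz inequality,
\[
\E[\mathcal G\,\partial_\theta R_J(Y)]=\E\big[1_{\Omega_1}\,\mathcal G\,\mathcal D_s\,\partial_\theta R_J(\tilde Y(s))\big]+O(\Delta^p).
\]
We integrate this identity against a smooth probability density $\chi_0$ supported in $(-1,1)$. Since $\mathcal G$ and $\Omega_1$ do not depend on $s$, it remains to bound, on $\Omega_1$,
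\begin{equation}\label{eq:osc}
\int\chi_0(s)\,\mathcal D_s\,\partial_\theta R_J(\tilde Y(s))\,ds .
\end{equation}

\emph{Step 4: oscillation.} The variable $R_J$ depends only on the path over $[t_0+g,t_1-g]$, where $\varrho=1$. Let $\varpi=\partial_dP^l(Y_{t_0})$, which is bounded away from zero. On $\Omega_1$ and for these times,
\[
\omega P^l(\tilde Y_t(s))=\omega P^l(Y_t)+\omega\ell\varpi s+\mathsf r_t(s).
\]
The derivatives of $\mathsf r_t$ of orders $1,\dots,q_1+3$ are $O(\omega\ell\Delta^{\gamma/2})=O(1)$. By \eqref{eq:form},
\[
R_J(\tilde Y(s))=\mathcal H(s,\ \theta+\omega\ell\varpi s),
\]
where $\mathcal H$ is periodic in its second variable and has bounded derivatives up to order $q_1+3$.

Expand $\partial_2\mathcal H$ in a Fourier series in that variable. Its constant term is zero. Integrating by parts $q_1$ times in each of the other terms bounds \eqref{eq:osc} by $C(\omega\ell)^{-q_1}=C\Delta^{\epsilon q_1}$. Taking $q_1\ge p/\epsilon$ finishes the proof.
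\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

\begin{proof}
Expand $\Lambda_\theta=\sum_E\prod_{i\in E}R_i$ over the subsets $E$ of $\{1,\dots,N\}$, and split each $E$ into maximal runs of consecutive integers. An interval $J$ is a maximal run of $E$ exactly when $E$ contains $J$ and neither of its two neighbours. Leibniz' rule therefore gives
\begin{equation}\label{eq:cluster}
\partial_\theta\Lambda_\theta=\sum_{J=\{i_0,\dots,i_1\}}\Lambda_J^-\,(\partial_\theta R_J)\,\Lambda_J^+,\qquad
\Lambda^-_J=\prod_{i<i_0-1}(1+R_i),\quad \Lambda^+_J=\prod_{i>i_1+1}(1+R_i).
\end{equation}
The process $\exp(U_\theta(X_t)-\int_0^tV_\theta(X_{t'})dt')$ is a martingale and $U_\theta$ is bounded. So, with $t_0,t_1$ as in Lemma \ref{l:shift},
\[
\E\Lambda_J^-\le C,\qquad \E[\Lambda_J^+\mid\F_{t_1}]\le C .
\]

Let $\varphi$ be a function of the noisy data with values in $[0,1]$. Multiply \eqref{eq:cluster} by $\varphi$ and take expectations. The intervals with more than $M_1$ elements contribute at most
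\[
CN\sum_{i>M_1}i\,(Cg)^i .
\]
For a shorter interval, condition on the path and the noises up to time $t_0$, and integrate out everything after $t_1$. By the Markov property, $\varphi\Lambda_J^+$ becomes a bounded function of $X_{t_1}$ and of the observations in $(t_0,t_1]$. By Lemma \ref{l:shift}, such an interval contributes at most $C\Delta^p$.

There are at most $M_1N$ short intervals, and $N$ is polynomial in $1/\Delta$. Taking $M_1$ and $p$ large and integrating over $\theta\in[0,1]$, we obtain
\[
\sup_\varphi\big|\E[\varphi\Lambda_1]-\E[\varphi\Lambda_0]\big|=o(\omega^{-\beta}).
\]
The case $\varphi=1$ shows that the normalizing constants $\E\Lambda_\theta=\int\pi_*e^{2U_\theta}$, which tend to one, differ by $o(\omega^{-\beta})$. So the laws of the noisy data under $U_0$ and $U_1$ are at total variation distance $o(1)$. The same then holds for the original data.

Finally, $U_0(x)-U_1(x)=(1-\cos1)\,\omega^{-\beta}$. So the two invariant densities differ at $x$ by at least $\omega^{-\beta}/C\ge\Delta^{\gamma''\beta}/C$. The two-hypotheses bound \cite[Theorem 2.2]{Tsy}, together with Proposition \ref{p:cont}, proves the theorem.
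\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{p:generic}}

\begin{proof}
The three conditions of A3 are open. For (ii), note that a change of $I$ that is small in $C^1$ changes $I(y)-I(y')$ by a small multiple of $|y-y'|\wedge1$. We now list finitely many open properties that together imply A3, and show that each is dense.

\emph{Condition (iii).} For each $l$, the two rank conditions say that a polynomial in a finite jet of $c$ at $x$ does not vanish. It suffices to find one jet at which they hold.

Take $\T_{k-1}\subset\T'\subset\T_k$ with $\#\T'=d$, and label the coordinates by $\T'$, with $\bullet$ for the $l$-th one. Near $x$ put
\[
c_{\tau\tau'}(y)=1_{\tau=\tau'}+(y-x)_{[\tau,\tau']}\quad\text{if }[\tau,\tau']\in\T',\qquad c_{\tau\tau'}=1_{\tau=\tau'}\quad\text{otherwise.}
\]
By induction on the tree, $f^l_\tau(y)-y_\tau$ is constant for every $\tau\in\T'$. So both ranks are maximal.

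\emph{Conditions on compact sets.} We perturb $c$ into $e^\varphi c$. Let $F$ be either $I$ or $(\mathsf V^iy_l)_{1\le i\le2d}$, where $\mathsf V=\Gamma(y_l,\cdot)$. On $B^+$ the second family is a subvector of $\Psi^l_{2d}$.

The derivative of each entry of $F$ with respect to $\varphi$ is a linear differential operator. Its principal part is $(d-1)\mathcal A^{i+1}\varphi$ for the entry $\mathcal A^i\mathrm{scal}$, and $c_{ll}\mathsf V^{i-1}\varphi$ for the entry $\mathsf V^iy_l$. In each family the orders are strictly increasing and the principal symbols are nonzero at every point. This remains true after applying a derivative $\partial_v$ with $v\neq0$.

Let $E$ be compact. Let $\varphi$ range over the products of a fixed cutoff, equal to one near $E$, with a polynomial of large fixed degree. By triangularity and Hermite interpolation, the maps
\[
\varphi\mapsto\nabla F_\varphi(y)v,\qquad \varphi\mapsto I_\varphi(y)-I_\varphi(y'),\qquad \varphi\mapsto I_\varphi(y)-I(y'')
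\]
are submersions, for $y\ne y'$ near $E$, $|v|=1$ and $y''\in\R^d$. In the last map $I$ is a fixed smooth function.

The auxiliary variables $(y,v)$, $(y,y')$ and $(y,y'')$ have dimensions $2d-1$, $2d$ and $2d$. The targets have dimensions at least $2d$, $2d+1$ and $2d+1$. In each case the zero set, in the joint variables, is therefore a manifold of smaller dimension than the space of the $\varphi$. So, for almost every $\varphi$, none of the three maps vanishes.

The first two maps show that (i) is dense. They also show the density of the open property that $I$ is an injective immersion on a given closed ball $E$.

\emph{Points far away.} For $\mathsf n\in\mathbb Z^d$ let $K_{\mathsf n}=\mathsf n+[0,1]^d$ and $K'_{\mathsf n}=\mathsf n+(-1,2)^d$. Take the ball $E\supset B^+$ so large that $K'_{\mathsf n}$ is disjoint from $B^+$ whenever $K_{\mathsf n}\not\subset E$. Divide these $\mathsf n$ into their $3^d$ classes modulo $3$. Within a class, the sets $K'_{\mathsf n}$ are disjoint. For each class, consider the open property that $I(\bigcup K_{\mathsf n})$ is at positive distance from $I(B^+)$.

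The translates $c(\mathsf n+\cdot)$ have compact closure in $C^\infty(\overline{K'_0})$. By the third map above, each element of this closure admits an arbitrarily small perturbation $\varphi$, compactly supported in $K'_0$, after which the image of $K_0$ misses $I(B^+)$. The same $\varphi$ works, with a positive margin, for all nearby elements.

By compactness, finitely many small $\varphi$ serve all the translates, with a common margin. We apply the appropriate one in each $K'_{\mathsf n}$ of the class. The total perturbation has bounded derivatives of all orders, is as small as we wish, and does not change $c$ near $B^+$. So the property is dense.

These $3^d$ properties, together with the fact that $I$ is an injective immersion on $E$, imply (ii).
\end{proof}

\end{document}
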